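\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\tx}{\widetilde x}
\newcommand{\hx}{\widehat x}
\newcommand{\hy}{\widehat y}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\Tr}{Tr}

\title{Exact Residual Floors and Convergence Rates of Infinite GMRES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze infinite GMRES, with the Taylor companion linearization and in exact arithmetic, for analytic systems $A(s)x(s)=z$. Gao and Jiang showed that square-summable Taylor coefficients keep the linearized residual away from zero when $|s|>1$. We determine its limit, and prove that the limit is positive if and only if $x$ has a left inverse with square-summable coefficients. With no summability assumption, the residual of the original system has a positive limit at almost every $|s|>1$ where $A$ is analytic. For square-summable coefficients we obtain the asymptotics of the linearized residual, including the constant, inside the unit disk away from the poles of $x$ and almost everywhere on the unit circle. If $A$ is analytic near the closed disk, we also find the convergence factor of the error almost everywhere in the disk. Finally, we treat solutions with finitely many linearly independent branches near the closed disk, no branch point on the circle, and a square-summable left inverse. Here the iterates converge to a branch of $x$ almost everywhere in the disk, even where the Taylor series of $A$ diverges, and a Green function gives the exact rates.
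\end{abstract}

\section{Introduction}

We study the family of linear systems
\[
 A(s)x(s)=z,\qquad s\in\C,
\]
with a fixed nonzero $z\in\C^n$ and a matrix function $A$ that is analytic and nonsingular at the origin. Frequency sweeps and contour-integral eigensolvers need $x(s)$ at many points, so a method that treats all points together is attractive.

Infinite GMRES (infGMRES) \cite{JC,CJS} does this by applying GMRES \cite{SS} to an infinite companion linearization. The convergence estimates in \cite{JC,CJS} are upper bounds in terms of $|s|$ and the spectrum of a companion matrix. Performance is known to depend strongly on the scaling of $s$ \cite{CJS,LRS}. Gao and Jiang \cite{GJ} found a block Toeplitz structure in the Krylov sequence and used it to bound the linearized residual norm $\cR_m(s)$ at step $m$ from below. For $\|z\|_2=1$ and Taylor coefficients $A_j$, their Theorem~5.2 states that
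\begin{equation}\label{eq:GJ}
 \cR_m(s)\ge\frac{|s|-1}{\sqrt{(|s|-1)^2+C_m^2}},\qquad
 C_m=\|[A_0,\dots,A_{m-1}]\|_2,\quad |s|>1 .
\end{equation}
This gives a positive floor whenever $\sum_j\|A_j\|_2^2<\infty$.

The bound \eqref{eq:GJ} does not give the height of the floor, and it does not concern the residual of the original system. It also leaves out the region $|s|\le1$, where the method is used. Moreover, it degenerates as $m\to\infty$ once scaling has moved a singularity of $A$ into the unit disk.

We replace \eqref{eq:GJ} by an identity that holds for every $m$ and every $s\ne0$ (Theorem~\ref{thm:exact}). It gives the floor and a necessary and sufficient condition for the floor to be positive. It also shows, with no summability assumption, that the original residual stagnates almost everywhere outside the disk (Theorem~\ref{thm:true}). For square-summable coefficients we then derive asymptotics with exact constants (Theorem~\ref{thm:szego}). In particular, along almost every ray the floor has order $(|s|-1)^{1/2}$, whereas \eqref{eq:GJ} has order $|s|-1$. Under further hypotheses, Theorems~\ref{thm:error} and~\ref{thm:green} give the exact convergence factor of the error almost everywhere in the disk. The first covers $A$ analytic near the closed disk. The second covers a class of solutions with finitely many linearly independent branches.

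Several ideas come from approximation theory. Expressing GMRES residuals through orthogonal polynomials is standard; see, e.g., \cite{BMV}. Our inner product is not given by a measure, and for $x=(1,\varphi)^T$ it is of the de Branges--Rovnyak type studied in \cite{DS}. Theorem~\ref{thm:szego} and Lemma~\ref{lem:NT} are analogues, for this inner product, of theorems of Szeg\H{o} \cite{Sz}, M\'at\'e, Nevai and Totik \cite{MNT}, and Nevai and Totik \cite{NT}. The ordering of sheets in Theorem~\ref{thm:green} is modeled on Nuttall's partition in Hermite--Pad\'e approximation \cite{Nu,Ko}. Correcting the periods of powers of a Green function goes back to Widom \cite{Wi}.

Section~\ref{sec:review} recalls the Toeplitz form of infGMRES, and Section~\ref{sec:floor} determines the floor. Section~\ref{sec:single} treats single-valued solutions and Section~\ref{sec:branch} treats branch points. Section~\ref{sec:scaling} discusses scaling and works out two examples. Section~\ref{sec:concl} concludes.

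\section{Review of infGMRES}\label{sec:review}

We use the linearization of \cite{CJS,GJ} in exact arithmetic. The factorially weighted linearization of \cite{JC} is not considered. By homogeneity we may assume $\|z\|_2=1$. Near the origin write
\[
 A(\zeta)=\sum_{j\ge0}A_j\zeta^j,\qquad x(\zeta)=A(\zeta)^{-1}z=\sum_{j\ge0}a_{j+1}\zeta^j .
\]
On finitely supported sequences of vectors in $\C^n$, let
\[
 \mathcal L_0(v_0,v_1,\dots)=\Big(\sum_jA_jv_j,v_1,v_2,\dots\Big),\qquad
 \mathcal L_1(v_0,v_1,\dots)=(0,v_0,v_1,\dots).
\]
The method applies $m$ steps of GMRES, with zero initial guess, to $(I-s\mathcal L_1\mathcal L_0^{-1})v=(z,0,\dots)$. We denote the resulting residual norm by $\cR_m(s)$. The approximation $\tx_m(s)$ is the first block of $\mathcal L_0^{-1}v$, where $v$ is the GMRES iterate.

Consider the nested thin QR factorizations
\[
 V_m=\begin{bmatrix}a_1&a_2&\cdots&a_m\\&a_1&\cdots&a_{m-1}\\&&\ddots&\vdots\\&&&a_1\end{bmatrix}=Q_mR_m ,
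\]
where $R_m$ has positive diagonal. Let $q_{i,j}\in\C^n$ be block $i$ of column $j$ of $Q_m$. By \cite[Section~3.1]{GJ},
\begin{equation}\label{eq:ls}
 \cR_m(s)=\min_{y\in\C^m}\left\|\begin{bmatrix}1&0\\0&R_m\end{bmatrix}
 \left(e_1-\begin{bmatrix}y\\0\end{bmatrix}+s\begin{bmatrix}0\\y\end{bmatrix}\right)\right\|_2,
 \qquad \tx_m(s)=[a_1,\dots,a_m]\,y_s ,
\end{equation}
where $y_s$ is the minimizer. Since $\cR_m(s)$ is nonincreasing in $m$, it has a limit $\cR_\infty(s)$.

We write $\D$ for the open unit disk, $\T$ for the unit circle, and $\mu$ for normalized arc length. ``Almost every'' refers to $\mu$ on $\T$ and to area elsewhere. Let $F=\sum_kF_k\zeta^k$ be a scalar, row or column Laurent series at the origin. We denote its principal part by $[F]_-$ and put
\[
 [F]_+=F-[F]_-,\qquad \res F=F_{-1},\qquad \|F\|^2=\sum_k\|F_k\|_2^2 .
\]
Power series of finite norm form the Hardy space $H^2$. For a power series, $\Pi_mF$ is the sum of the terms of degree less than $m$. Expanding $1/(s-\zeta)$ in powers of $\zeta$ gives
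\begin{equation}\label{eq:cauchy}
 [F]_-(s)=\res\frac{F(\zeta)}{s-\zeta},\qquad s\ne0 .
\end{equation}

\section{The residual floor}\label{sec:floor}

\subsection{Polynomial form of the QR factors}

Let $\cP_m=\operatorname{span}\{\zeta^{-1},\dots,\zeta^{-m}\}$. If $\psi=\sum_{k=1}^mc_k\zeta^{-k}$, then the coefficient of $\zeta^{-i}$ in $[\psi x]_-$ is block $i$ of $V_m(c_1,\dots,c_m)^T$. Let $\psi_j\in\cP_j$ have coefficient vector $R_j^{-1}e_j$. Then the functions
\[
 \chi_j=[\psi_jx]_-=\sum_{i=1}^jq_{i,j}\zeta^{-i}
\]
are orthonormal. Consequently
\begin{equation}\label{eq:Lambda}
 \Lambda_m(s):=\sum_{j=1}^m|\psi_j(s)|^2=\max\big\{|\psi(s)|^2:\ \psi\in\cP_m,\ \|[\psi x]_-\|=1\big\}.
\end{equation}
The first identity below is the polynomial form of \cite[Lemma~5.1]{GJ}.

\begin{lemma}[Residual and iterate]\label{lem:poly}
For $s\ne0$,
\[
 \cR_m(s)^{-2}=1+\Lambda_m(s),\qquad
 \tx_m(s)=\cR_m(s)^2\sum_{j=1}^m\overline{\psi_j(s)}\chi_j(s).
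\]
Hence, for every $v\in\C^n$,
\begin{equation}\label{eq:err}
 \tx_m(s)-v=\cR_m(s)^2E_m,\qquad
 E_m=\sum_{j=1}^m\overline{\psi_j(s)}\big(\chi_j(s)-\psi_j(s)v\big)-v .
\end{equation}
\end{lemma}

\begin{proof}
Let $(c_0,\dots,c_m)^T$ be the vector in parentheses in \eqref{eq:ls}, and put $\psi=\sum_{k\ge1}c_k\zeta^{-k}$. The map $y\mapsto c$ is a bijection onto the hyperplane $c_0+\psi(s)=1$, with inverse $y_i=\sum_{k\ge i}c_ks^{i-k-1}$. It follows that $\sum_ia_iy_i=[\psi x]_-(s)$.

Writing $\psi=\sum_j\gamma_j\psi_j$, we have to minimize $|c_0|^2+\sum_j|\gamma_j|^2$ subject to $c_0+\sum_j\gamma_j\psi_j(s)=1$. The minimum is $(1+\Lambda_m(s))^{-1}$, attained at $\gamma_j=\overline{\psi_j(s)}/(1+\Lambda_m(s))$. Subtracting $v=\cR_m^2(1+\Lambda_m)v$ from $\tx_m$ gives \eqref{eq:err}.
\end{proof}

\subsection{An exact formula}

A \emph{left inverse} of $x$ is a row function $\ell$, analytic near the origin, with $\ell(\zeta)x(\zeta)\equiv1$. One example is $z^*A$. For a power series $F$ define
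\[
 \Sigma_m(F,s)=\Big\|\Pi_m\frac{F}{s-\zeta}\Big\|^2=\sum_{j=1}^m|s|^{-2j}\,\|(\Pi_jF)(s)\|_2^2 .
\]

\begin{theorem}[Exact residual and exact floor]\label{thm:exact}
For all $m\ge1$ and $s\ne0$,
\begin{equation}\label{eq:exact}
 \cR_m(s)^{-2}=1+\min_{\ell x=1}\Sigma_m(\ell,s).
\end{equation}
For $|s|>1$, we have $\cR_\infty(s)>0$ if and only if $x$ has a left inverse in $H^2$. In that case
\begin{equation}\label{eq:floor}
 \cR_\infty(s)^{-2}=1+\min_{\ell\in H^2,\ \ell x=1}\ \int_\T\frac{\|\ell(\zeta)\|_2^2}{|s-\zeta|^2}\,d\mu(\zeta).
\end{equation}
\end{theorem}

\begin{proof}
Let $\ell$ be any row function analytic near $0$, and put $h=\ell/(s-\zeta)=\sum_kh_k\zeta^k$. By \eqref{eq:cauchy},
\[
 \res\Big(\psi_j\,\frac{\ell x-1}{s-\zeta}\Big)=\res(h\chi_j)-\psi_j(s).
\]
Since $\psi_1,\dots,\psi_m$ span $\cP_m$, the condition $\ell x=1+O(\zeta^m)$ is equivalent to
\begin{equation}\label{eq:moment}
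 [h_0,\dots,h_{m-1}]\,Q_m=[\psi_1(s),\dots,\psi_m(s)] .
\end{equation}
The columns of $Q_m$ are orthonormal, so the least value of $\|\Pi_mh\|^2$ under \eqref{eq:moment} is $\Lambda_m(s)$. Dividing a minimizer $\ell$ by the scalar function $\ell x=1+O(\zeta^m)$ produces a left inverse and leaves $\Pi_mh$ unchanged. This proves \eqref{eq:exact}.

A function $\ell$ is a left inverse exactly when \eqref{eq:moment} holds for all $m$. These equations prescribe the inner products of $h$ with an orthonormal sequence in $H^2$. They have a solution in $H^2$ if and only if $\sum_j|\psi_j(s)|^2<\infty$, and this sum is then the least value of $\|h\|^2$. For $|s|>1$ we have $h\in H^2$ if and only if $\ell\in H^2$, and $\|h\|^2$ is the integral in \eqref{eq:floor}.
\end{proof}

\begin{remark}
The bound \eqref{eq:GJ} follows from the single choice $\ell=z^*A$ in \eqref{eq:exact}, since $\Sigma_m(\ell,s)^{1/2}\le\|\Pi_m\ell\|/(|s|-1)\le C_m/(|s|-1)$.

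The floor can be positive even when $C_m$ grows exponentially. Suppose that $A=\sum_kf_kM_k$ is a finite sum with scalar functions $f_k$. If a constant row $c$ satisfies $cz=1$ and $cM_k=0$ for all $k$ with $f_k\notin H^2$, then $cA$ is a left inverse in $H^2$. Such a row exists whenever $z$ lies outside the sum of the ranges of those $M_k$.
\end{remark}

\subsection{The residual of the original system}

A floor for $\cR_m$ does not by itself prevent $\tx_m(s)$ from solving the original system, as Section~\ref{sec:scalar} shows. To prove that such points are exceptional, we use a standard polarization argument.

\begin{lemma}[Polarization]\label{lem:polar}
Let $\Omega\subset\{|t|>r\}$ be a domain. Let $W(s,t)$ be holomorphic in $(s,\bar t)$ for $s\in\Omega$ and $|t|>r$, and not identically zero. Then $W(s,s)\ne0$ for almost every $s\in\Omega$.
\end{lemma}

\begin{proof}
Otherwise the real-analytic function $W(s,s)$ vanishes throughout $\Omega$. Its derivatives $\partial_s^i\partial_{\bar s}^k$ at a point $s_0$ are the partial derivatives of $W$ at $(s_0,s_0)$. Thus $W\equiv0$.
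\end{proof}

\begin{theorem}[Stagnation of the original residual]\label{thm:true}
The sequence $\tx_m(s)$ converges for every $|s|>1$. If $A$, or any branch of it, is analytic in a domain $\Omega\subset\{|s|>1\}$, then
\[
 \lim_{m\to\infty}\|A(s)\tx_m(s)-z\|_2>0\qquad\text{for almost every } s\in\Omega .
\]
If $x$ has no left inverse in $H^2$, then both $\cR_m(s)\to0$ and $\tx_m(s)\to0$ for every $|s|>1$.
\end{theorem}

\begin{proof}
Bessel's inequality, applied to the evaluation of each coordinate at $s$, gives $\sum_j\|\chi_j(s)\|_2^2\le n/(|s|^2-1)$. By Lemma~\ref{lem:poly},
\[
 \|\tx_m(s)\|_2^2\le n\,\cR_m(s)^2/(|s|^2-1).
\]
If there is no left inverse in $H^2$, then $\cR_m(s)\to0$ by Theorem~\ref{thm:exact}, and all claims follow.

Now let $\ell\in H^2$ be a left inverse. Then $\sum_j|\psi_j(t)|^2\le\|\ell\|^2/(|t|-1)^2$ for $|t|>1$, so $\tx_m(s)$ converges. The series
\[
 W(s,t)=\sum_{j\ge1}\overline{\psi_j(t)}\big(A(s)\chi_j(s)-\psi_j(s)z\big)-z
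\]
converges with locally bounded partial sums, and is therefore holomorphic in $(s,\bar t)$. It tends to $-z$ as $t\to\infty$. Since $A(s)\tx_m(s)-z\to\cR_\infty(s)^2W(s,s)$, Lemma~\ref{lem:polar} finishes the proof.
\end{proof}

\section{Single-valued solutions}\label{sec:single}

\subsection{A factorization of the solution}

\begin{hypothesis}\label{hyp:single}
The function $x$ has a left inverse $\ell_0\in H^2$, and its entries are quotients of bounded analytic functions in $\D$.
\end{hypothesis}

This holds whenever $\sum_j\|A_j\|_2^2<\infty$, by Cramer's rule and with $\ell_0=z^*A$. We use the standard inner--outer factorization \cite{Du}.

\begin{lemma}[Normalized factorization]\label{lem:factor}
Under Hypothesis~\ref{hyp:single}, $x=\theta/\delta$ with the following properties.
\begin{enumerate}
\item[(a)] The column $\theta$ is bounded and analytic in $\D$, its entries have no common nonconstant inner factor, and $\|\theta\|_2=1$ almost everywhere on $\T$.
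\item[(b)] The scalar function $\delta$ lies in $H^2$, $\delta(0)>0$, and the zeros of $\delta$ in $\D$ are the poles of $x$.
\item[(c)] If $v=p\theta\in H^2$ with $p$ scalar and meromorphic, then $p\in H^2$ and $\|p\|=\|v\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a bounded analytic $d\not\equiv0$ such that $dx$ is bounded and analytic. Divide $dx$ by the greatest common inner divisor of its entries and by the outer function with boundary modulus $\|dx\|_2$. This gives $\theta=\delta x$ as in (a), with $\delta$ meromorphic. Then $\delta=\ell_0\theta\in H^2$. Since $\theta$ has no zero in $\D$, (b) follows after multiplication by a unimodular constant.

For (c), let $p\not\equiv0$ and write $p=UI_1/I_2$, with $U$ outer and $I_1,I_2$ coprime inner functions. From $I_2v=UI_1\theta$ we see that $I_2$ divides every entry of $\theta$, so $I_2$ is constant. As $|U|=\|v\|_2$ on $\T$, we get $p\in H^2$ and $\|p\|=\|v\|$.
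\end{proof}

\subsection{Asymptotics of the residual}

\begin{theorem}[Residual asymptotics]\label{thm:szego}
Under Hypothesis~\ref{hyp:single}, for all $m\ge1$ and $s\ne0$,
\begin{equation}\label{eq:upper}
 \cR_m(s)\le\big(1+\Sigma_m(\delta,s)\big)^{-1/2}.
\end{equation}
If $0<|s|<1$ and $s$ is not a pole of $x$, then
\begin{equation}\label{eq:inside}
 \lim_{m\to\infty}\frac{\cR_m(s)}{|s|^m}=\frac{\sqrt{1-|s|^2}}{|\delta(s)|}.
\end{equation}
For almost every $\xi\in\T$, with $x(\xi)$ denoting the radial limit from inside,
\begin{equation}\label{eq:circle}
 \lim_{m\to\infty}\sqrt m\,\cR_m(\xi)=\lim_{r\downarrow1}\frac{\cR_\infty(r\xi)}{\sqrt{r^2-1}}=\|x(\xi)\|_2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\ell$ be a left inverse and $h=\ell/(s-\zeta)$. Then $h\theta=\delta/(s-\zeta)$ and $\|\Pi_m(h\theta)\|\le\|(\Pi_mh)\theta\|\le\|\Pi_mh\|$. With Theorem~\ref{thm:exact} this gives
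\begin{equation}\label{eq:sandwich}
 \Sigma_m(\delta,s)\le\Lambda_m(s)\le\Sigma_m(\ell,s)\qquad\text{for every left inverse }\ell,
\end{equation}
and hence \eqref{eq:upper}.

\emph{Inside the disk.} Since $(\Pi_j\delta)(s)\to\delta(s)$, we have $|s|^{2m}\Sigma_m(\delta,s)\to|\delta(s)|^2/(1-|s|^2)$. It remains to bound $\limsup|s|^{2m}\Lambda_m(s)$ by the same number.

Take a maximizer $\psi$ in \eqref{eq:Lambda}, and put $p_m=\zeta^m\psi$ and $v_m=\Pi_m(p_mx)$. Then
\[
 \|v_m\|=1,\qquad |p_m(s)|^2=|s|^{2m}\Lambda_m(s),\qquad p_m=\Pi_m(\ell_0v_m).
\]
Every Taylor coefficient of $\ell_0v_m$ has modulus at most $\|\ell_0\|$, so $p_m(s)-\ell_0(s)v_m(s)\to0$. Pass to a subsequence that realizes the upper limit and along which $v_m\to v$ weakly in $H^2$. From $v_m=(\ell_0v_m)x+O(\zeta^m)$ we obtain $v=(\ell_0v)x$, coefficient by coefficient. By Lemma~\ref{lem:factor}(c), $v=p\theta$ with $\|p\|\le1$. Thus $p_m(s)\to\ell_0(s)v(s)=\delta(s)p(s)$, where $|p(s)|^2\le1/(1-|s|^2)$. This proves \eqref{eq:inside}.

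\emph{On the circle.} The matrix function $L=\delta I-\theta\ell_0$ has entries in $H^2$ and satisfies $Lx=0$. Let $\xi$ be a point where $\theta$ and $\ell_0$ have radial limits, $\|\theta(\xi)\|_2=1$, and $\delta(\xi)\ne0$. Then
\[
 \ell_\xi=\ell_0+\theta(\xi)^*L
\]
is a left inverse in $H^2$, and $\ell_\xi(\xi)=\delta(\xi)\theta(\xi)^*$ has norm $|\delta(\xi)|=1/\|x(\xi)\|_2$.

By Carleson's theorem \cite{Ca}, the Taylor series of $\delta$, $\ell_0$ and $L$ converge to their boundary values at almost every $\xi$. At such a point, both $\Sigma_m(\delta,\xi)/m$ and $\Sigma_m(\ell_\xi,\xi)/m$ tend to $|\delta(\xi)|^2$. Now \eqref{eq:sandwich} gives the first limit in \eqref{eq:circle}.

For the second, let $m\to\infty$ in \eqref{eq:sandwich} with $s=r\xi$ and multiply by $r^2-1$. The outer terms become the Poisson integrals of $|\delta|^2$ and $\|\ell_\xi\|_2^2$ at $\xi/r$. The functions $\|\ell_\xi\|_2^2$ are linear combinations of finitely many integrable functions that do not depend on $\xi$. By Fatou's theorem, both Poisson integrals therefore tend to $|\delta(\xi)|^2$ for almost every $\xi$.
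\end{proof}

Thus the convergence factor of the linearized residual is exactly $|s|$. The eigenvalues of $A$ affect only the constant, and the convergence is not superlinear.

\subsection{The error}\label{sec:error}

In this subsection we assume that $x$ is meromorphic near $\overline\D$ and has no zero in $\overline\D$. This holds if $A$ is analytic near $\overline\D$.

Let $d$ be the monic polynomial whose zeros are the poles of $x$ in $\overline\D$, counted with their orders. The function $\log\|dx\|_2$ is real-analytic on $\T$. Hence the outer function $U$ with modulus $\|dx\|_2$ is analytic and zero-free near $\overline\D$. Up to a unimodular constant, $\theta=dx/U$ and $\delta=d/U$. The entries of $\theta$ have no common zero near $\overline\D$, so B\'ezout's identity gives a row $\eta$, analytic near $\overline\D$, with $\eta\theta=1$. Hypothesis~\ref{hyp:single} then holds with $\ell_0=\delta\eta$. By the Poisson--Jensen formula, the constant in \eqref{eq:inside} is determined by
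\begin{equation}\label{eq:PJ}
 \frac1{|\delta(s)|}=\exp\Big(\int_\T\frac{1-|s|^2}{|\zeta-s|^2}\log\|x(\zeta)\|_2\,d\mu\Big)
 \prod_\lambda\Big|\frac{1-\bar\lambda s}{s-\lambda}\Big| ,
\end{equation}
where $\lambda$ runs over the poles of $x$ in $\D$ with multiplicity.

Let $\rho\in(1,\infty]$ be the radius of the largest disk about $0$ in which both $\theta$ and $\delta$ are analytic. Put $D=\{|s|<\rho:\delta(s)\ne0\}$. The functions
\[
 \epsilon_j=\chi_j-\psi_jx=-[\psi_jx]_+
\]
are analytic in the domain $D$.

\begin{lemma}[Exact decay of the remainders]\label{lem:NT}
Under the assumption of this subsection:
\begin{enumerate}
\item[(a)] $\zeta^j\psi_j\to\delta$ and $\zeta^j\chi_j\to\theta$ in $H^2$;
\item[(b)] $\epsilon_j=O(r^{-j})$ locally uniformly in $D$, for each $r\in(1,\rho)$;
\item[(c)] $\limsup_j\|\epsilon_j(s)\|_2^{1/j}=1/\rho$ for all $s$ outside a discrete subset of $D$.
\end{enumerate}
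\end{lemma}

\begin{proof}
(a) For $\phi\in\cP_j$ let $T\phi=[\phi\theta]_-$. Since $\phi=[\eta\,T\phi]_-$, we have $\|\phi\|\le\kappa\|T\phi\|$ with $\kappa=\max_\T\|\eta\|_2$. The map $\phi\mapsto[\phi\delta]_-$ is triangular with positive diagonal, and $[[\phi\delta]_-x]_-=T\phi$. Therefore
\[
 \psi_j=[\phi_j\delta]_-,\qquad \chi_j=[\phi_j\theta]_- ,
\]
where the $\phi_j$ arise from $\zeta^{-1},\zeta^{-2},\dots$ by Gram--Schmidt in the inner product $\langle T\cdot,T\cdot\rangle$.

Fix $r\in(1,\rho)$. Multiplication by $\theta$ is an isometry on $L^2(\T)$, and $\|[\zeta^{-j}\theta]_+\|=O(r^{-j})$. Hence $\|T\zeta^{-j}\|=1+O(r^{-2j})$ and, for $\phi\in\cP_{j-1}$,
\[
 |\langle T\zeta^{-j},T\phi\rangle|=|\langle[\zeta^{-j}\theta]_+,[\phi\theta]_+\rangle|\le Cr^{-j}\|T\phi\| .
\]
The Gram--Schmidt correction to $\zeta^{-j}$ thus has norm $O(r^{-j})$, and
\begin{equation}\label{eq:phi}
 \|\phi_j-\zeta^{-j}\|=O(r^{-j}).
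\end{equation}
As $\zeta^j\psi_j=\Pi_j(\zeta^j\phi_j\delta)$ and $\zeta^j\chi_j=\Pi_j(\zeta^j\phi_j\theta)$, this proves (a).

(b) The function $f_s(\zeta)=(\theta(\zeta)-x(s)\delta(\zeta))/(s-\zeta)$ is jointly analytic for $s\in D$ and $|\zeta|<\rho$. By \eqref{eq:cauchy}, and by continuity at $s=0$, we have $\epsilon_j(s)=\res(\phi_jf_s)$. Now use \eqref{eq:phi} and Cauchy's estimate for the coefficient of $\zeta^{j-1}$ in $f_s$.

(c) By (b) we may assume $\rho<\infty$. Put $u_{j+1}=-\epsilon_j(0)$; these are the recovery vectors of \cite{GJ}. Then
\[
 [\zeta^{-1}\psi_jx]_-=\zeta^{-1}(\chi_j+u_{j+1}),
\]
which has squared norm $1+\|u_{j+1}\|_2^2$. For $k\le j$ we have $\langle\zeta^{-1}\chi_j,\chi_k\rangle=\langle\chi_j,[\zeta\chi_k]_-\rangle=0$, because $[\zeta\chi_k]_-=[[\zeta\psi_k]_-x]_-$ lies in the span of $\chi_1,\dots,\chi_{k-1}$. With $\gamma_{kj}=q_{1,k}^*u_{j+1}$, orthogonalization therefore gives
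\begin{equation}\label{eq:rec}
 \beta_j\begin{bmatrix}\psi_{j+1}\\\chi_{j+1}\end{bmatrix}
 =\zeta^{-1}\begin{bmatrix}\psi_j\\\chi_j+u_{j+1}\end{bmatrix}
 -\sum_{k=1}^j\gamma_{kj}\begin{bmatrix}\psi_k\\\chi_k\end{bmatrix}.
\end{equation}
Here $\beta_j>0$ and $\beta_j^2=1+\|u_{j+1}\|_2^2-\sum_k|\gamma_{kj}|^2$. Bessel's inequality gives $\sum_k|\gamma_{kj}|^2\le\|u_{j+1}\|_2^2$, so $1\le\beta_j^2\le1+\|u_{j+1}\|_2^2$.

Evaluating \eqref{eq:rec} at $s$ and multiplying by $s\,[-x(s),I]$ yields
\begin{equation}\label{eq:epsrec}
 s\beta_j\epsilon_{j+1}(s)-\epsilon_j(s)=\Big(I-s\sum_{k=1}^j\epsilon_k(s)q_{1,k}^*\Big)u_{j+1}.
\end{equation}
By (b), the matrix in parentheses converges to an analytic function on $D$ that equals $I$ at $0$. The limit is thus invertible outside a discrete set. Suppose that, at a point of invertibility, $\epsilon_j(s)=O(r^{-j})$ for some $r>\rho$. Then \eqref{eq:epsrec} gives $u_j=O(r^{-j})$.

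Choose $t\in(\rho,r)$. Let $Z_j$ be the polynomial column with blocks $\zeta^j\psi_j$ and $\zeta^j\chi_j$, and put $M_j=1+\max_{k\le j}\max_{|\zeta|\le t}\|Z_k(\zeta)\|_2$. Multiplying \eqref{eq:rec} by $\zeta^{j+1}$ gives
\[
 \max_{|\zeta|\le t}\|Z_{j+1}-Z_j\|_2\le C\,j\,(t/r)^jM_j .
\]
The factors $j(t/r)^j$ are summable, so $M_j$ is bounded and $Z_j$ converges uniformly on $|\zeta|\le t$. By (a), the limit continues $\delta$ and $\theta$ analytically to $|\zeta|<t$. This contradicts $t>\rho$.
\end{proof}

\begin{theorem}[Convergence factor of the error]\label{thm:error}
Let $x$ be meromorphic near $\overline\D$ with no zero in $\overline\D$. For almost every $s\in\D$,
\begin{equation}\label{eq:errrate}
 \limsup_{m\to\infty}\|\tx_m(s)-x(s)\|_2^{1/m}=|s|\max\{|s|,1/\rho\}.
\end{equation}
The inequality ``$\le$'' holds at every nonzero $s\in\D$ that is not a pole of $x$. For almost every $s\in\T$, the vector $m(\tx_m(s)-x(s))$ has a finite nonzero limit.
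\end{theorem}

\begin{proof}
We use \eqref{eq:err} with $v=x(s)$, so that $E_m-E_{m-1}=\overline{\psi_m(s)}\epsilon_m(s)$. For nonzero $s\in\D\cap D$, Theorem~\ref{thm:szego} and Lemma~\ref{lem:NT}(a) give $\cR_m(s)^{2/m}\to|s|^2$ and $|\psi_m(s)|^{1/m}\to1/|s|$. By Lemma~\ref{lem:NT}(b),
\[
 \limsup\|E_m\|_2^{1/m}\le\max\{1,1/(\rho|s|)\},
\]
which is the stated inequality. If $|s|\le1/\rho$, Lemma~\ref{lem:NT}(c) applied to $E_m-E_{m-1}$ gives equality outside a discrete set.

By Lemma~\ref{lem:NT}(a), $|\psi_j(t)|^2\le C\sum_{k=1}^j|t|^{-2k}$. Hence
\[
 W(s,t)=\sum_{j\ge1}\overline{\psi_j(t)}\epsilon_j(s)-x(s)
\]
converges locally uniformly for $s\in D$ and $1/\rho<|t|\le\infty$, and $W(s,\infty)=-x(s)$. For $s\in D$ with $|s|>1/\rho$ we have $E_m\to W(s,s)$. This limit is nonzero almost everywhere by Lemma~\ref{lem:polar}, which completes the proof of \eqref{eq:errrate}.

On $\T\cap D$ we have $W(s,s)=W(s,1/\bar s)$. The latter function is analytic in $D$ and equals $-x(0)\ne0$ at the origin, so its zeros are isolated. The last claim now follows from \eqref{eq:circle}.
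\end{proof}

\section{Solutions with branch points}\label{sec:branch}

\subsection{The Green function}

We now allow branch points in $\D$. The Taylor coefficients of $A$ are then not square-summable.

\begin{hypothesis}\label{hyp:branch}
There are a connected Riemann surface $\widehat X$ and a proper holomorphic map $\pi:\widehat X\to\{|\zeta|<r_0\}$ of degree $N\ge2$, with $r_0>1$ and all critical values in $\D$, such that the following hold.
\begin{enumerate}
\item[(a)] There are an unbranched point $o\in\pi^{-1}(0)$ and a meromorphic column $\hx$ on $\widehat X$ with $\hx=x\circ\pi$ near $o$.
\item[(b)] Over some regular value of $\pi$, the $N$ values of $\hx$ are finite and linearly independent.
\item[(c)] The function $x$ has a left inverse $\ell\in H^2$.
\end{enumerate}
\end{hypothesis}

For a single square root we have $N=2$, and (b) says only that the two branches of $x$ are not everywhere parallel.

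The surface $X=\pi^{-1}(\D)$ has analytic boundary and compact closure. It is homotopy equivalent to $\widehat X$, and in particular connected. Let $g$ be its Green function with pole at $o$. Thus $g$ is positive and harmonic on $X\setminus\{o\}$, it vanishes on $\partial X$, and $g+\log|\pi|$ is harmonic near $o$. For a nonzero regular value $s\in\D$, order the points $P_1,\dots,P_N$ over $s$ so that the numbers $g_i=g(P_i)$ satisfy
\[
 g_1\ge g_2\ge\dots\ge g_N>0 .
\]
For a function $F$ on the surface, $\Tr F(\zeta)$ is the sum of its values over $\zeta$, with multiplicity. By the maximum principle, $\Tr g(s)=-\log|s|$. Hence $|s|<e^{-g_1}\le|s|^{1/N}$.

\begin{lemma}[Powers of the Green function]\label{lem:Phi}
We have $g_1>g_2$ for almost every $s\in\D$. For each $m\ge1$ there is a zero-free meromorphic function $\Phi_m$ near $\overline X$ whose only pole is $o$, of order $m$, such that
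\[
 C^{-1}e^{mg}\le|\Phi_m|\le Ce^{mg}\quad\text{on }\overline X,
\]
with $C$ independent of $m$.
\end{lemma}

\begin{proof}
Suppose that $g$ agrees on two distinct local sheets over a set of positive area. Then it agrees identically on these sheets. Continue this identity along a path, over nonzero regular values, on which the first sheet approaches $o$. Since $\pi$ is injective near $o$, the second sheet approaches a different point, where $g$ is finite. This is a contradiction.

The function $g$ extends harmonically across $\partial X$ by reflection. The differential $2\partial g$ has real part $dg$ and residue $-1$ at $o$. Let $\Gamma_1,\dots,\Gamma_b$ be a homology basis of $X$ that avoids $o$, and let $2\pi\mathrm i\,\alpha_k$, with $\alpha_k$ real, be the period of $2\partial g$ on $\Gamma_k$. By the Behnke--Stein theorem \cite[\S28]{Fo}, a noncompact Riemann surface carries holomorphic differentials with arbitrarily prescribed periods. Choose $\omega_k$ on $\widehat X$ with period $2\pi\mathrm i$ on $\Gamma_k$ and period zero on the other basis cycles. Put
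\[
 \Phi_m=\exp\int\Big(2m\,\partial g-\sum_k\{m\alpha_k\}\,\omega_k\Big),
\]
where braces denote the fractional part. All periods lie in $2\pi\mathrm i\,\mathbb Z$, so $\Phi_m$ is single-valued. Each $\operatorname{Re}\int\omega_k$ is single-valued and harmonic on $\widehat X$, hence bounded on $\overline X$. With a suitable constant of integration, $\log|\Phi_m|-mg$ is therefore bounded uniformly in $m$.
\end{proof}

\subsection{Separating the branches}

By Hypothesis~\ref{hyp:branch}(b), there is a constant $S\in\C^{N\times n}$ such that the vectors $S\hx(P)$ in one fiber are independent. The square of their determinant is a nonzero meromorphic function of $\zeta$. So for $P$ outside a discrete set there is a unique row $\hy(P)$ in the row space of $S$ with
\begin{equation}\label{eq:dual}
 \hy(P)\hx(P)=1,\qquad \hy(P)\hx(Q)=0\quad\text{if }\pi(Q)=\pi(P),\ Q\ne P .
\end{equation}
By Cramer's rule, $\hy$ grows at most like a power near each excluded point, so it is meromorphic on $\widehat X$. The meromorphic matrix function $B=I-\Tr(\hx\hy)$ annihilates every branch of $x$.

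Choose a polynomial $d\not\equiv0$ such that $dB$, $(d\circ\pi)\hx$ and $(d\circ\pi)\hy$ are holomorphic over $\overline\D$. Let $\mathcal E$ be the finite set consisting of $0$, the zeros of $d$, and the critical values of $\pi$. Define
\[
 G_j=\hy\,(\chi_j\circ\pi),\qquad F_j=(d\circ\pi)\,G_j/\Phi_j .
\]

\begin{lemma}[Branch expansion]\label{lem:branch}
The functions $F_j$ are holomorphic and locally uniformly bounded on $X$. For fixed $s\in\D\setminus\mathcal E$ we have $G_j(P_i)=O(e^{jg_i})$ and
\begin{equation}\label{eq:expand}
 \chi_j(s)=\sum_{i=1}^NG_j(P_i)\hx(P_i)+O(1),\qquad
 \psi_j(s)=\sum_{i=1}^NG_j(P_i)+O(1).
\end{equation}
\end{lemma}

\begin{proof}
Near $0$ we have $\chi_j=\psi_jx-[\psi_jx]_+$. Near any point over $0$ other than $o$, \eqref{eq:dual} gives $\hy\,(x\circ\pi)=0$, so $(d\circ\pi)G_j$ is holomorphic there. At $o$ it has a pole of order at most $j$. Hence $F_j$ is holomorphic on $\overline X$.

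The function $\Tr|F_j|^2$ is continuous on $\overline\D$ and subharmonic in $\D$. On $\T$ it is at most $C\|\chi_j\|_2^2$, whose mean is $C$. Majorizing it by its Poisson integral proves local boundedness. Lemma~\ref{lem:Phi} then gives the bound on $G_j(P_i)$.

Since $Bx=0$, the function $dB\chi_j$ is holomorphic on $\overline\D$. Its $H^2$ norm is bounded in $j$, so $B(s)\chi_j(s)=O(1)$. This is the first expansion.

The Laurent series $\ell\chi_j$ has principal part $\psi_j$, and all its coefficients have modulus at most $\|\ell\|$. Thus $\psi_j(s)=\ell(s)\chi_j(s)+O(1)$. By analytic continuation, $(\ell\circ\pi)\hx=1$ on $X$. Multiplying the first expansion by $\ell(s)$ now gives the second.
\end{proof}

\subsection{Convergence rates}

\begin{theorem}[Convergence beyond the Taylor disk]\label{thm:green}
Assume Hypothesis~\ref{hyp:branch}. For each $s\in\D\setminus\mathcal E$ there are constants $c,C>0$ such that, for all $m$,
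\begin{align}
 c\,e^{-mg_1}\le\cR_m(s)&\le C\,e^{-mg_1},\label{eq:gres}\\
 \|\tx_m(s)-\hx(P_1)\|_2&\le C\,e^{-m(g_1-g_2)}.\label{eq:gerr}
\end{align}
For almost every $s\in\D$ we have $\tx_m(s)\to\hx(P_1)$, and \eqref{eq:gerr} is sharp:
\begin{equation}\label{eq:gsharp}
 \limsup_{m\to\infty}\,e^{m(g_1-g_2)}\|\tx_m(s)-\hx(P_1)\|_2>0 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{The residual.} Lemma~\ref{lem:branch} gives $\psi_j(s)=O(e^{jg_1})$, so $\Lambda_m(s)=O(e^{2mg_1})$. For the reverse bound, consider the scalar function
\[
 H_m(P)=d(\pi(P))^2\,\big(\hy(P_1)\hx(P)\big)\,\Phi_m(P).
\]
Both $H_m$ and $H_m\hx$ are holomorphic on $\overline X\setminus\{o\}$ and bounded on $\partial X$ uniformly in $m$. At $o$ they have poles of order at most $m$. Let $\psi=[\Tr H_m]_-\in\cP_m$, which is the principal part of $H_m$ at $o$. Then $[\psi x]_-=[\Tr(H_m\hx)]_-$. The maps $[\,\cdot\,]_\pm$ are orthogonal projections in $L^2(\T)$. Using \eqref{eq:dual} as well, we obtain
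\[
 \|[\psi x]_-\|=O(1),\qquad \psi(s)=\Tr H_m(s)+O(1)=d(s)^2\Phi_m(P_1)+O(1).
\]
By \eqref{eq:Lambda}, $\Lambda_m(s)\ge c\,e^{2mg_1}$ for large $m$. This proves \eqref{eq:gres}.

\emph{The error.} Put $\Delta_j=\chi_j(s)-\psi_j(s)\hx(P_1)$. The terms with $i=1$ in \eqref{eq:expand} cancel, so $\Delta_j=O(e^{jg_2})$. With $v=\hx(P_1)$ in \eqref{eq:err}, we get $E_m=O(e^{m(g_1+g_2)})$. Together with \eqref{eq:gres} this gives \eqref{eq:gerr}. Convergence almost everywhere follows from Lemma~\ref{lem:Phi}.

\emph{Sharpness.} If $F_j\to0$ locally uniformly, then \eqref{eq:expand} would give $\Lambda_m(s)=o(e^{2mg_1})$, contrary to \eqref{eq:gres}. By Montel's theorem, some subsequence of $F_j$ therefore converges locally uniformly to a holomorphic $F\not\equiv0$.

Almost every $s\in\D\setminus\mathcal E$ satisfies $g_1>g_2$ and $F(P_1)F(P_2)\ne0$. For such $s$ and large $j$ in the subsequence, \eqref{eq:expand} and \eqref{eq:dual} give
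\[
 |\psi_j(s)|\ge c\,e^{jg_1},\qquad |\hy(P_2)\Delta_j|=|G_j(P_2)|\ge c\,e^{jg_2}.
\]
Since $E_j-E_{j-1}=\overline{\psi_j(s)}\Delta_j$, one of $\|E_j\|_2$ and $\|E_{j-1}\|_2$ is at least $c'e^{j(g_1+g_2)}$. Now \eqref{eq:err} and \eqref{eq:gres} give \eqref{eq:gsharp}.
\end{proof}

Table~\ref{tab:rates} compares the two settings. In the first, the error is exponentially smaller than the linearized residual. In the second, it is exponentially larger along a subsequence, so $\cR_m$ alone is not a reliable stopping criterion.

\begin{table}[ht]
\centering
\caption{Convergence factors (upper limits of $m$th roots) at almost every $s\in\D$.}\label{tab:rates}
\begin{tabular}{lll}
\toprule
Assumption & Linearized residual & Error\\
\midrule
$A$ analytic near $\overline\D$ & $|s|$ & $|s|\max\{|s|,1/\rho\}$\\
Hypothesis~\ref{hyp:branch} & $e^{-g_1}$ & $e^{-(g_1-g_2)}$, relative to $\hx(P_1)$\\
\bottomrule
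\end{tabular}
\end{table}

\section{Parameter scaling and examples}\label{sec:scaling}

\subsection{Effect of scaling}

Scaling by $w>0$ means running infGMRES on $\sigma\mapsto A(w\sigma)$ at $\sigma=s/w$. By \eqref{eq:exact}, the resulting residual satisfies
\[
 \big(\cR_m^{(w)}\big)^{-2}=1+\min_{\ell x=1}\sum_{j=1}^m\Big(\frac w{|s|}\Big)^{2j}\|(\Pi_j\ell)(s)\|_2^2 .
\]
Every left inverse has $\|\ell(0)\|_2\ge1/\|a_1\|_2$. Hence the residual itself is strictly decreasing in $w$; in \cite{GJ} this was shown for the lower bound \eqref{eq:GJ}. The residual also tends to zero as $w\to\infty$ for every fixed $m$, even $m=1$. A gain in accuracy therefore has to be read from the error.

Suppose that $A$ is analytic near $\{|\zeta|\le w\}$. For almost every $|s|<w$, Theorem~\ref{thm:error} places the convergence factor of the error in $[(|s|/w)^2,|s|/w)$. On the other hand, each pole of $x$ in the scaled disk contributes a factor greater than one to the residual constant \eqref{eq:PJ}. Once $w$ passes a branch point, Theorem~\ref{thm:green} gives the rates, provided that its hypothesis holds.

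\subsection{A scalar pencil}\label{sec:scalar}

Let $A(s)=1+2s$ and $z=w=1$. Then $\chi_j=\zeta^{-j}$, $\psi_1=\zeta^{-1}$, and $\psi_j=\zeta^{-j}(1+2\zeta)$ for $j\ge2$. Lemma~\ref{lem:poly} gives
\[
 \cR_m(s)^{-2}=1+|s|^{-2}+|1+2s|^2\sum_{j=2}^m|s|^{-2j},\qquad
 A(s)\tx_m(s)-1=\cR_m(s)^2\,(2/\bar s-1).
\]
At $s=-1.01$ the floor is about $0.138$, while \eqref{eq:GJ} gives about $0.0045$. At $s=2$ every iterate is exact although the floor is positive. The exceptional null set in Theorem~\ref{thm:true} therefore cannot be removed.

\subsection{A square root}

Let
\[
 A(s)=\begin{bmatrix}1&0\\-\sqrt{1-s}&1\end{bmatrix},\qquad z=e_1,\qquad
 x(s)=\begin{bmatrix}1\\\sqrt{1-s}\end{bmatrix},\qquad w>1 .
\]
The scaled problem satisfies Hypothesis~\ref{hyp:branch} with $N=2$, $\ell=e_1^T$ and $\mathcal E=\{0,1/w\}$. Put
\[
 \tau=\sqrt{\frac{1-s}{1-s/w^2}}.
\]
The function $\tau/\sqrt w$ maps $X$ conformally onto $\D$ and sends $o$ to $1/\sqrt w$. The sheet with the larger Green function is the one with $\operatorname{Re}\tau>0$, and with this choice of $\tau$,
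\[
 e^{-g_1}=\sqrt w\,\Big|\frac{1-\tau}{w-\tau}\Big|,\qquad
 e^{-(g_1-g_2)}=\Big|\frac{1-\tau}{1+\tau}\cdot\frac{w+\tau}{w-\tau}\Big| .
\]
Thus infGMRES converges to the principal branch at every nonzero $s$ in $\{|s|<w\}\setminus[1,w)$, although the Taylor series of $A$ diverges for $|s|>1$.

As $w\to\infty$, the factor for the linearized residual tends to zero like $w^{-1/2}$. The factor for the error tends to the positive number $|1-\sqrt{1-s}|/|1+\sqrt{1-s}|$. In this example the benefit of scaling saturates, and the linearized residual does not reveal this.

\section{Conclusions}\label{sec:concl}

The linearized residual of infGMRES is determined by a minimum-norm problem over left inverses of the solution. This identity contains the bound of Gao and Jiang, gives the exact floor, and decides when the floor is positive. Outside the closed unit disk, the original residual stagnates almost everywhere whether or not that floor is positive.

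For square-summable coefficients we found the leading asymptotics of the linearized residual inside the disk, away from poles, and almost everywhere on the circle. We also found the convergence factor of the error almost everywhere in the disk, both for $A$ analytic near the closed disk and under Hypothesis~\ref{hyp:branch}. The rates for linearly dependent or infinitely many branches, and the effect of rounding errors, are not determined here.

\end{document}
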